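# TIMED AUTOMATA FOR CONVEX PATTERNS: UNAMBIGUITY AND DETERMINIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A timed language is convex if it contains every weighted average of two accepted timings of the same events. We study this property for timed automata on finite words, without silent transitions. An automaton with non-strict guards has a convex language exactly when that language can be obtained by adding clocks and conjunctive guards to an unambiguous finite automaton. Moreover, every timed automaton with a convex language is equivalent to a deterministic one, whatever its number of clocks. For non-strict guards, a bounded departure from convexity already suffices for determinization.

## 1 Introduction

An expert who describes a behavioral pattern usually knows the order of its events better than their timing. Verwer, de Weerdt and Witteveen [14] model such patterns by *timed automata* (TAs), and study the problem of adding clock guards to a given *finite automaton* (FA) so that it fits labelled data. They prove this problem NP-hard. Their reduction gives one word several accepting paths, and they ask what happens for a *deterministic finite automaton* (DFA).

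When the clock resets are known, the problem is easy for every *unambiguous* FA, i.e. one with at most one accepting path per word. This raises a question about the patterns themselves: *which timed patterns can be described by adding clocks and conjunctive guards to an unambiguous FA?* There is an obvious necessary condition. A single path imposes a system of linear inequalities, so the accepted timings of each word must form a convex set. A nondeterministic TA, however, may assemble a convex set from an unbounded number of pieces, each measured by different clocks. We prove that for the non-strict guards used in [14], convexity is nevertheless sufficient.

The question leads to a second one, since a pattern is most easily detected by a deterministic TA. It is undecidable whether a TA has a deterministic equivalent [10]. The known sufficient conditions restrict the way in which the automaton uses its clocks. *Event recording automata* (ERAs) let the input dictate the resets [2]. Baier et al. [3] require a bound on the number of clocks in an unfolding, which covers event-clock, integer-reset and strongly non-Zeno automata. Bouyer et al. [7] give a further unifying condition. Deterministic timed languages have also been characterized through their residuals [6], and this approach gives decision procedures for one-clock automata when the number of clocks of the result is fixed [8].

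We give a sufficient condition on the shape of the accepted sets. Every TA with a convex language is determinizable, even if it has strict guards. For non-strict guards we prove more: if the TA is not determinizable, then for every $m$ some word has $m$ accepted timings with a rejected timing between any two. The deterministic TA may use strict guards. We give an algorithm to construct it in the convex non-strict case, and prove its existence in the other cases. To our knowledge these connections with convexity are new.

Section 2 introduces TAs and convexity, and Section 3 treats the inference of guards. We then characterize the convex patterns, prove the determinization results, and show where they stop. We end with some open problems.

## 2 Timed Automata

A *timed word* is a sequence $(\sigma_1,x_1)\ldots(\sigma_n,x_n)$ of symbols from $\Sigma$ with times $0=x_0\le x_1\le\ldots\le x_n$. We also write it as $(u,x)$, where $u=\sigma_1\ldots\sigma_n$ and $x\in\mathbb{R}^n$. Its *delays* are $\delta_i=x_i-x_{i-1}$. The *slice* of a timed language $L$ at $u$ is $L_u=\{x:(u,x)\in L\}$.

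A TA is a tuple $\mathcal{A}=\langle Q,C,\Sigma,T,q_0,F\rangle$ of states, clocks, symbols, transitions, a start state and final states [1]. Each transition reads a symbol, tests a guard, and then resets a set of clocks. There are no silent transitions. A *guard* is built with $\wedge$ and $\vee$ from *true*, *false* and atoms $c\sim e$ and $c\sim c'$, where $c,c'\in C$, $e\in\mathbb{Q}$ and ${\sim}\in\{<,\le,\ge,>\}$. It is *conjunctive* if it contains no $\vee$, and *closed* if it contains no $<$ or $>$. A TA is closed if all its guards are. It is *deterministic* if distinct transitions with the same source and symbol have disjoint guards.

Our clocks start at zero. The TAs of [14] are closed, and leave a clock undefined until its first reset. They can be simulated by storing the set of defined clocks in the state.

Erasing all guards and resets, while keeping the transitions distinct, gives the *underlying FA*. It is *finitely ambiguous* if the number of accepting paths per word is bounded, and unambiguous if this number is at most one.

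Two points of a set $X\subseteq\mathbb{R}^n$ *see* each other if the segment between them lies in $X$. Let $\omega(X)$ be the supremum of the sizes of subsets of $X$ in which no two points see each other. This is a standard measure of non-convexity [12]. A union of $m$ convex sets has $\omega\le m$, and intersection with a convex set does not increase $\omega$. The *invisibility number* of a language is $\omega(L)=\sup_u\omega(L_u)$. We call $L$ *convex* if $\omega(L)\le1$, i.e. if all its slices are convex.

Convexity need not be apparent from a description. Consider the following driving pattern:

> *There is a series of slowdowns, at most 10 seconds apart. It is followed by a stop, which comes between 20 and 30 seconds after one of the slowdowns.*

The natural TA guesses the relevant slowdown, and following all its guesses takes an unbounded number of clocks. But the windows of consecutive slowdowns leave no gaps. So the stop only has to come at least 20 seconds after the first slowdown and at most 30 seconds after the last one. The pattern is convex, and the guess can be avoided.

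In Sections 4 and 5 we assume that the given TA is in *normal form*: its guards are conjunctions of atoms $c\sim e$ with $e\in\{0,\ldots,M\}$. This loses no generality. Rescaling time makes the constants integers and affects none of the properties we study. Disjunctions are split over several transitions, and comparisons of clocks are stored in the state [4]. The last step can preserve closedness. When $c'$ is reset and $c$ is not, the automaton either stores $c\le c'$ as false, or stores it as true and checks $c\le0$. This keeps the language unchanged because guards contain no negation.

## 3 Inference of Clock Guards

We first explain why unambiguous FAs are of interest. The argument is the familiar one for learning boxes [5]. It includes the case of a DFA and event recording clocks, which was left open in [14].

**Proposition 3.1** *Given an unambiguous FA with specified resets and a finite sample with rational times, one can decide in polynomial time whether there are closed guards with which it accepts all positive and no negative examples. The same holds if the guards must also be conjunctive.*

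**Proof** If some positive example has no accepting path, there is no solution. Otherwise these paths are unique, and they determine the set $V_t$ of clock valuations that transition $t$ must admit.

For a finite set $V$ of valuations, let $\phi_V$ confine each clock to the interval between its least and greatest values in $V$, and require every comparison $c\le c'$ that holds throughout $V$. Put $\phi_\emptyset=\mathit{false}$. The strongest closed conjunctive guard admitting $V_t$ is $\phi_{V_t}$, and the strongest closed guard is $\bigvee_{v\in V_t}\phi_{\{v\}}$. A solution exists iff these guards reject every negative example. This is checked along the at most one accepting path of each. □

## 4 Unambiguous Automata for Convex Patterns

We now determine which patterns have a conjunctive description of this kind: *for closed TAs, a failure of convexity is the only obstacle.*

**Proposition 4.1** *The language $L$ of a closed TA $\mathcal{A}$ is convex iff it is accepted by a closed TA with conjunctive guards and an unambiguous underlying FA. If $L$ is convex, such a TA can be computed from $\mathcal{A}$.*

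**Proof** In such a TA every non-empty slice is defined by the linear inequalities of one path, and is therefore convex.

For the converse, a *bound* is an inequality $x_j-x_i\sim e$ with $0\le i<j\le|u|$, ${\sim}\in\{\le,\ge\}$ and $e\in\{0,\ldots,M\}$. Its *kind* is $\kappa=(\sim,e)$. It is *valid* for $u$ if it holds throughout $L_u$. Let $H$ consist of the timed words $(u,x)$ such that $L_u\ne\emptyset$ and $x$ satisfies every bound valid for $u$. Clearly $L\subseteq H$. We show that $L=H$ if $L$ is convex, and that $H$ always has an automaton of the required form.

*A convex language equals $H$.* Let $Z=L_u$ be non-empty and convex, with affine hull $E$. It is a finite union of polyhedra defined by bounds, one for each accepting path. The union of those that are full-dimensional in $E$ is closed and dense in $Z$, so we discard the others. Let $x\notin Z$. We look for a valid bound that $x$ violates.

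Suppose $x\notin E$. The affine hull of a polyhedron is defined by those of its inequalities that hold with equality on all of it. Hence $x$ violates an equation $x_j-x_i=e$ that holds on $Z$, and both corresponding bounds are valid.

Suppose $x\in E$, and work inside $E$. Call the hyperplanes of $E$ defined by bounds *walls*. Choose $z$ in the interior of $Z$, on no wall, such that no point of the segment $[z,x)$ lies on two walls. This excludes only finitely many proper affine subspaces. Let $y\ne x$ be the last point of $Z$ on the segment. Near $y$, each polyhedron is empty, or everything, or a closed side of the unique wall through $y$. As $y$ is a boundary point, $Z$ coincides near $y$ with one such side. By convexity all of $Z$ lies on that side. This is a valid bound, and $x$ violates it.

*Few positions need a clock.* Encode $(u,i,j)$ as the word $u$, preceded by a dummy symbol at position 0, with a left mark at $i$ and a right mark at $j$. Fix a kind $\kappa$. Give $\mathcal{A}$ an extra clock, which is reset at the left mark and tests at the right mark that the bound is violated. The dummy symbol is read at time 0. The untimed language of a TA is effectively regular [1]. By complementation we obtain a complete DFA $D_\kappa$ that accepts exactly the encodings of valid bounds of kind $\kappa$.

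For $i\le p$, let $s_p(i)$ be the state of $D_\kappa$ after reading positions $0,\ldots,p$ with only a left mark at $i$. Among the positions with the same value of $s_p$, the *leader* is the first if $\sim$ is $\le$, and the last if $\sim$ is $\ge$. Suppose the bound on $(i,j)$ is valid, and let $i^*$ be the leader with $s_{j-1}(i^*)=s_{j-1}(i)$. Then the bound on $(i^*,j)$ is valid too. It implies the bound on $(i,j)$, because times are non-decreasing. So it suffices to check bounds that start at leaders.

Positions with the same state at $p$ have the same state at $p+1$. Thus a leader at $p+1$ is either a leader at $p$ or the position $p+1$ itself. A DFA $P$ over $\Sigma$ can therefore maintain, for every $\kappa$, the list of leaders in order of position, each represented by its state and the name of a clock. A new leader receives a clock that no surviving leader uses, and this clock is reset. The number of clocks needed for $\kappa$ is at most the number of states of $D_\kappa$. We let $P$ also recognize the regular language $\{u:L_u\neq\emptyset\}$.

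*The automaton.* Let $G_p$ be the set of states, of all the $D_\kappa$, from which the unmarked word $\sigma_{p+1}\ldots\sigma_n$ is accepted. Then $G_n$ is the set $G^f$ of their final states, and $G_{p-1}=\sigma_p^{-1}G_p$ is the preimage of $G_p$ under $\sigma_p$.

The new TA has states $(s,G)$, where $s$ is a state of $P$ and $G$ is a set of states of the $D_\kappa$. For each $\sigma$-transition of $P$ from $s$ to $s'$ and each $G$, it has a $\sigma$-transition from $(s,\sigma^{-1}G)$ to $(s',G)$, with the resets prescribed by $P$. The guard contains $c\sim e$ for every leader of kind $(\sim,e)$ listed in $s$ whose state moves into $G$ on the right-marked $\sigma$, where $c$ is the clock of that leader. A state $(s,G)$ is final if $s$ is final and $G=G^f$. A fresh start state has the outgoing transitions of all $(s,G)$ with $s$ initial, and is final iff the empty word is in $L$.

Along an accepting path, the first components are forced from left to right and the second components from right to left. So $u$ has one accepting path if $L_u\ne\emptyset$, and none otherwise. This path checks exactly the valid bounds that start at leaders. Hence the TA accepts $H$. □

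The combination of a forward and a backward automaton is borrowed from the theory of bimachines [9]. In the resulting TA the resets depend only on the input read so far. The subset construction for ERAs [2] therefore applies, and computes an equivalent deterministic TA.

The proof also shows that $L$ is convex iff $H\subseteq L$. This is decidable for closed ERAs and closed deterministic TAs, which can be complemented. For closed TAs in general, convexity is undecidable. Indeed, a language contains all timed words iff it is convex and contains all those with integer times. The last condition is a question about an FA, whereas universality of closed TAs is undecidable [13].

## 5 Determinization of Timed Automata

Determinization survives in two situations in which, as we will see, Proposition 4.1 does not: *we may allow strict guards, or we may allow a bounded amount of non-convexity.*

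**Proposition 5.1** *The language $L$ of a TA $\mathcal{A}$ is accepted by a deterministic TA, possibly with strict guards, in each of the following cases:*

- *(a) $L$ is convex.*
- *(b) $\mathcal{A}$ is closed and $\omega(L)$ is finite.*

We will show that only a bounded number of past time points can influence the future. The framework for making this precise comes from [6, 8].

A *warp*, or timed automorphism, is an increasing bijection $\pi:\mathbb{R}\to\mathbb{R}$ with $\pi(t+1)=\pi(t)+1$. Warps preserve all comparisons of time differences with integers. Let $w$ be a timed word with last time $\tau$, where $\tau=0$ if $w$ is empty. A *continuation* is a finite sequence of symbols with non-decreasing times, all at least $\tau$. The *residual* $R(w)$ is the set of continuations $v$ with $wv\in L$.

A *configuration* $\gamma$ at time $\tau$ consists of a state and the last reset time of each clock. Reset times before $\tau-M$ are replaced by $-\infty$. We write $L(\gamma)$ for the set of continuations accepted from $\gamma$, and note that $\pi L(\gamma)=L(\pi\gamma)$. The set of *safe* configurations at time $\tau$ is

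$$K(w)=\{\gamma: L(\gamma)\subseteq R(w)\}.$$

It contains the configurations reached on $w$, so $R(w)=\bigcup_{\gamma\in K(w)}L(\gamma)$.

A *region* is an orbit of configurations, or of continuations, under the warps that fix $\tau$. Within a region, an element is determined by the distinct non-zero fractional parts of $t-\tau$, where $t$ ranges over its finite times. This identifies the region with

$$\Delta_d=\{y\in\mathbb{R}^d:0<y_1<\ldots<y_d<1\},$$

and the times are affine functions of $y$. There are finitely many regions of configurations.

For a finite set $B\subseteq(0,1)$, a *$B$-cell* is the intersection of $\Delta_d$ with a product of $d$ sets, each a point of $B$ or a component of $\mathbb{R}\setminus B$. We say that $B$ *supports* a set if that set meets every region in a union of $B$-cells. Equivalently, the set is invariant under all warps that fix $\tau$ and each point of $\tau+B$.

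The sets $R(w)$ and $K(w)$ have the same supports. They do have a support: a warp that fixes the times of $w$ in $[\tau-M,\tau]$, counting $x_0$, fixes every configuration reached on $w$.

Our first lemma adapts an argument of Clemente et al. [8] for one-clock automata.

**Lemma 5.2** *If every residual has a support of size at most $N$, then $L$ is accepted by a deterministic TA with $N+1$ clocks.*

**Proof** First, if $B$ and $B'$ support a set, then so does $B\cap B'$. From a point $y$, any sufficiently near point of its $(B\cap B')$-cell can be reached by changing one coordinate at a time. Each changed coordinate lies outside $B$ or outside $B'$, so each step stays in a $B$-cell or a $B'$-cell. Membership is thus locally constant on the convex $(B\cap B')$-cell, and hence constant.

So $R(w)$ has a least support. Let $S(w)$ contain $\tau$ and, for each $b$ in this support, the latest time of $w$ congruent to $\tau+b$ modulo 1. By the remark before the lemma, these times exist and $S(w)\subseteq[\tau-M,\tau]$. If $w'=w(\sigma,\tau')$, then every warp that fixes $\tau'$ and each point of $S(w)$ preserves $R(w')$. Therefore

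$$S(w')\subseteq S(w)\cup\{\tau'\}.$$

Call $w$ and $\tilde w$ equivalent if one warp maps $S(w)$ onto $S(\tilde w)$ and $R(w)$ onto $R(\tilde w)$. There are finitely many classes. Up to warps, there are finitely many sets of at most $N+1$ points in an interval of length $M$. For each of them, $K(w)$ is a union of some of finitely many cells, and $K(w)$ determines $R(w)$.

A state of the deterministic TA is a class, together with an assignment of distinct clocks to the points of $S(w)$, listed in increasing order. Each of these clocks shows the time since its point. On reading $(\sigma,\tau')$, the automaton compares them with $0,\ldots,2M+1$.

If $\tau'-\tau\le M+1$, the outcomes determine $\tau'$ up to a warp fixing each point of $S(w)$. They therefore determine the class of $w'$, and which points of $S(w)$ remain in $S(w')$. If $\tau'-\tau>M+1$, all clocks of $\mathcal{A}$ exceed $M$. Then $S(w')=\{\tau'\}$, and $w'$ is equivalent to $w(\sigma,\tau+M+1)$ by a translation. In both cases a free clock is reset and assigned to $\tau'$. A state is final if its residual contains the empty continuation. □

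The next lemma turns convexity into a small support. For the induction, we define cells in the same way inside any open convex set $\Omega\subseteq\mathbb{R}^d$.

**Lemma 5.3** *Let $m\ge1$, and let $X\subseteq\Omega$ be a union of $B$-cells. Suppose that $X$ is convex, or that $X$ is closed in $\Omega$ and $\omega(X)\le m$. Then $X$ is a union of $B'$-cells for some $B'\subseteq B$ of size at most $g(m,d)$, where $g(m,0)=0$ and $g(m,d)=2md\,(1+g(m,d-1))$.*

**Proof** The case $d=0$ is trivial. Let $Y$ be the closure of $X$ in $\Omega$. In both cases $\omega(Y)\le m$. Call a hyperplane $z_i=b$, with $b\in B$, *extremal* if it contains a local maximum or minimum of the $i$-th coordinate on $Y$. Two local maxima of one coordinate with different values do not see each other, and the same holds for minima. So there are at most $2md$ extremal hyperplanes.

We claim that every boundary point $p$ of $X$ in $\Omega$ lies on one of them. Take an open box in $\Omega$ around $p$ in which $z_i\in B$ implies $z_i=p_i$. In this box, choose a boundary point $y$ for which $I=\{i:y_i\in B\}$ is minimal. Take a smaller open box $U$ around $y$ in which the coordinates outside $I$ avoid $B$, and put

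$$W=\{z\in U:z_i=y_i\text{ for all }i\in I\}.$$

The set $I$ is non-empty, as otherwise $U$ would lie in one cell. By minimality, $U\setminus W$ contains no boundary point, so each of its components lies inside or outside $X$. They cannot all lie inside, since convexity or closedness would then give $U\subseteq X$. If $|I|\ge2$, there is only one component and $X\cap U\subseteq W$. If $|I|=1$, one side of $W$ misses $X$. Either way, for $i\in I$ the set $Y\cap U$ lies on one closed side of the hyperplane $z_i=y_i$. This hyperplane is extremal and contains $p$, which proves the claim.

Apply the induction hypothesis to the intersection of $X$ with each extremal hyperplane. Let $B'$ consist of the resulting sets and the values $b$ of these hyperplanes. A $B'$-cell inside an extremal hyperplane lies inside or outside $X$ by induction. Any other $B'$-cell avoids all extremal hyperplanes. It is connected and contains no boundary point, so the same holds. □

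**Proof of Proposition 5.1(a)** We show that $K(w)$ is convex within each region. Let $\gamma_0,\gamma_1$ be safe configurations in one region, with coordinates $y^0,y^1\in\Delta_d$. Let $\gamma$ have coordinates $y=\lambda y^0+(1-\lambda)y^1$, where $0\le\lambda\le1$.

For $i=0,1$, let $\pi_i$ be the warp that fixes $\tau$, sends each $\tau+y_j$ to $\tau+y^i_j$, and is affine between consecutive points of $\tau+\{0,y_1,\ldots,y_d\}+\mathbb{Z}$. Then $\pi_i\gamma=\gamma_i$, and

$$\lambda\pi_0(t)+(1-\lambda)\pi_1(t)=t\quad\text{for all }t,$$

because this holds at the breakpoints. If $v\in L(\gamma)$, then $\pi_i(v)\in L(\gamma_i)\subseteq R(w)$. So $wv$ is a weighted average of the accepted words $w\,\pi_0(v)$ and $w\,\pi_1(v)$, and is accepted. Hence $\gamma$ is safe.

Lemma 5.3, applied in each of the finitely many regions, now gives $K(w)$ a support of size bounded independently of $w$. Lemma 5.2 completes the proof. □

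For (b) this argument is not enough. Safety is a conjunction of infinitely many conditions, and a bound on $\omega$ greater than one is not preserved by intersections. We will use closedness to reduce to a bounded number of conditions. From now on $\mathcal{A}$ is closed and $\omega(L)\le m$, with $m\geq 1$. A *rounding* is a map

$$r(t)=\frac1m\sum_{j=1}^m\lfloor t+\theta_j\rfloor,\qquad\theta_1,\ldots,\theta_m\in[0,1).$$

It is non-decreasing, fixes 0, and takes values in $\frac1m\mathbb{Z}$. For $m=1$ this is the digitization of Henzinger et al. [11].

**Lemma 5.4** *A timed word $w$ is in $L$ iff $r(w)\in L$ for every rounding $r$.*

**Proof** Let $w=(u,x)$ have $d$ distinct non-zero fractional parts. The closure of its region at time 0 is the simplex $0\le y_1\le\ldots\le y_d\le1$. Its vertices are the timings $\lfloor x+\theta\rfloor$ with $\theta\in[0,1)$, and the relative interior of each face is a region. Since $L_u$ is closed and is a union of regions, it meets the simplex in a union of faces. If $x\in L_u$, then $L_u$ contains the whole simplex, and hence every $r(x)$.

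Suppose $x\notin L_u$, and consider the maximal faces contained in $L_u$. Relative interior points of two of them do not see each other, because their midpoint is in the relative interior of a larger face. So there are at most $m$ such faces, and each omits some vertex. Choose one omitted vertex for each, and extend this list arbitrarily to length $m$. The average of the list has the form $r(x)$. It gives positive weight to every chosen vertex, so it lies in none of the maximal faces. □

Thus a rejection always has an explanation on one fixed grid, however long the word is. This allows us to shorten rejected continuations.

**Lemma 5.5** *There is an integer $\ell$ such that, for all $w$ and all configurations $\gamma\notin K(w)$ at time $\tau$, some $v\in L(\gamma)\setminus R(w)$ has at most $\ell$ events, all before time $\tau+\ell$.*

**Proof** A *test* at time $\tau$ is a triple $(\gamma,r,\Gamma)$. Here $\gamma$ is a configuration at time $\tau$, $r$ is a rounding, and $\Gamma$ is a set of configurations at time $r(\tau)$ whose finite reset times lie in $\frac1m\mathbb{Z}$. A continuation $v$ *solves* the test if $v\in L(\gamma)$ and $r(v)$ is accepted from no configuration in $\Gamma$.

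Call two tests similar if a warp $\pi$ maps $\tau$, $\gamma$ and each of the sets $\mathbb{Z}-\theta_j$ to their counterparts, and the translation from $r(\tau)$ to $\tilde r(\tilde\tau)$ maps $\Gamma$ to $\tilde\Gamma$. For $t\ge\tau$, the number $m(r(t)-r(\tau))$ counts the points of the sets $\mathbb{Z}-\theta_j$ in $(\tau,t]$, with multiplicity. Hence

$$\tilde r(\pi(t))-\tilde r(\tilde\tau)=r(t)-r(\tau).$$

It follows that $\pi$ maps solutions to solutions. It preserves their length and the integer part of their duration.

There are finitely many similarity classes. Up to warps there are finitely many tuples of a bounded number of points in $[\tau-M,\tau+1]$, and up to translation there are finitely many sets $\Gamma$. By choosing one solution for each solvable class, we obtain an $\ell$ that works for all solvable tests.

Now let $v\in L(\gamma)\setminus R(w)$. By Lemma 5.4, $r(w)r(v)\notin L$ for some $r$. Let $\Gamma$ be the set of configurations reached on $r(w)$. Then $v$ solves $(\gamma,r,\Gamma)$, so this test has a solution $v'$ within the bound $\ell$. We have $v'\in L(\gamma)$ and $r(w)r(v')\notin L$. Lemma 5.4 gives $wv'\notin L$. □

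**Proof of Proposition 5.1(b)** Call a continuation *short* if it satisfies the bounds of Lemma 5.5. The short continuations form a finite number of regions, independent of $w$, each of dimension at most $\ell$. In each of them, $R(w)$ is the preimage of a slice under an injective affine map. It is therefore closed in the region and has $\omega\le m$.

By Lemma 5.3, the set of short continuations in $R(w)$ has a support of size bounded independently of $w$. By Lemma 5.5, a configuration is safe iff all short continuations accepted from it lie in this set. So the same support works for $K(w)$, and hence for $R(w)$. Lemma 5.2 completes the proof. □

Lemma 5.4 also makes $L(\mathcal{A}')\subseteq L(\mathcal{A})$ decidable for closed TAs when a bound $m$ on $\omega(L(\mathcal{A}))$ is given. Scale both automata to integer constants. The forward implication of the lemma holds for every closed TA, so any counterexample can be rounded to one with times in $\frac1m\mathbb{Z}$. On this grid the question is one about FAs.

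It is natural to ask whether our assumptions can be weakened or our conclusions strengthened. The four most obvious attempts fail:

**Proposition 5.6** *Each of the following exists:*

- *A closed TA with a convex language that is not accepted by any TA whose underlying FA is deterministic.*
- *A TA with strict guards and a convex language that is not accepted by any TA with conjunctive guards and an unambiguous underlying FA.*
- *A TA with strict guards and $\omega(L)\le2$ that has no deterministic equivalent.*
- *A closed TA with $\omega(L)\le3$ whose language is not accepted by any TA with conjunctive guards and a finitely ambiguous underlying FA.*

**Proof** For the first item, accept $a^nc$ with any timing, and accept $a^nb$ if $\delta_1,\ldots,\delta_n\le1$. Suppose a TA with $k$ clocks and a deterministic underlying FA accepts this language. Its path on $a^n$ admits all timings, because $c$ may follow. Take $n=k+2$ and $x_i=i$. Some position $1\le i<n$ is not the last reset of any clock on this path. Increasing $x_i$ by $\frac12$ does not change the clock values at $b$, so a word with a delay of $\frac32$ is wrongly accepted.

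For the second item, accept $aa$ if $(\delta_1,\delta_2)\in[0,1]^2\setminus\{(1,0)\}$. A path with conjunctive guards can only constrain $\delta_1$, $\delta_2$ and $\delta_1+\delta_2$ separately. The values $1$, $0$ and $1$ of these quantities each occur in the slice. So a path that accepts the slice also accepts $(1,0)$.

For the third item, take the words $a^np$, with $p\in b^*$, whose times are strictly increasing, with the times $x_i$ of the $a$'s in $(0,1)$ and the times $y_j$ of the $b$'s in $(1,2)$. Reject only those with $|p|=n$ and $y_i=x_i+1$ for all $i$. A TA can guess an $a$ with no $b$ one unit later, or a $b$ for which $y_j-1$ falls strictly before, between or after the $a$'s. A slice with $|p|\ne n$ is convex. A slice with $|p|=n$ is the union of two convex sets, according to the sign of the first non-zero $y_i-x_i-1$.

Suppose a deterministic TA with $k$ clocks accepts this language. Take $n=k+1$, with all differences between $x_0,\ldots,x_n$ irrational. Some $x_i$ with $i\ge1$ is not the last reset of any clock after $a^n$, and moving it slightly does not change the path taken. The continuation with $b$'s at the original times $x_j+1$ is then treated alike after both prefixes, although exactly one of the two words is in the language.

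For the last item, accept $a^{2n}$ if its duration is at most 9 and one of the following holds:

1. All odd-numbered delays are at most 4.
2. All even-numbered delays are at most 4.
3. For some $i$, both $\delta_{2i-1}$ and $\delta_{2i}$ are at least 4.

A closed TA can check this. The third condition may be replaced by the convex condition that $|\delta_{2i-1}-\delta_{2i}|\le1$ for all $i$. Given the duration, the old condition implies the new one. Conversely, under the new one, $\delta_{2i-1}>4$ and $\delta_{2j}>4$ force $i=j$, as otherwise the duration exceeds 14. So $\omega(L)\le3$.

Let $z^i$ be the accepted timing with $\delta_{2i-1}=\delta_{2i}=4.5$ and all other delays zero. For $i<h<j$, let $z$ be the rejected timing with $\delta_{2i}=\delta_{2j-1}=4.5$ and all other delays zero. Consider any sum of consecutive delays. If it includes both non-zero delays of $z$, it has the same value at $z$ and $z^h$. If it includes one of them, its value at $z$ lies between its values at $z^i$ and $z^j$. If it includes neither, it vanishes at $z$ and at one of $z^i,z^j$. A path with conjunctive guards confines each such sum to an interval. So if it accepts $z^i$, $z^h$ and $z^j$, it also accepts $z$. Hence $a^{2n}$ needs at least $n/2$ accepting paths. □

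By Proposition 4.1, the last language is not a finite union of convex languages of closed TAs. So part (b) of Proposition 5.1 cannot be obtained by splitting the automaton into convex parts.

## 6 Conclusions and Future Work

Among the languages of closed TAs, those obtained by adding clocks and conjunctive guards to an unambiguous FA are exactly the convex ones. Once the states, transitions and resets of such a description are known, its guards can be fitted to data in polynomial time. Convexity also guarantees that a deterministic detector exists, and for closed TAs a finite invisibility number is enough.

Our constructions can produce very large automata, and we have not determined the best bounds on their states and clocks. We have also not given an algorithm for the whole of Proposition 5.1. Finally, the patterns with conjunctive guards and a finitely ambiguous underlying FA remain to be characterized. Proposition 5.6 shows that a bounded number of convex pieces per slice is not sufficient. We do not know whether it suffices, for closed TAs, that these pieces are defined by constraints on time differences.
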